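# SHARP BOUNDS ON THE GAP BETWEEN STRONG AND M-STATIONARITY FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We study finite-dimensional mathematical programs with equilibrium constraints (MPEC) governed by a variational inequality, and ask how much of strong stationarity survives when the usual surjectivity condition fails by $k$ dimensions. For cone reducible convex feasible sets and under calmness, every local solution has an M-stationarity multiplier which is strong up to a defect of dimension $k$. For polyhedra, and for inequalities with independent gradients, at most $k$ sign conditions are violated. For the semidefinite cone, at most $r$ eigenvalues have the wrong sign, where $r(r+1)/2\le k$. Both bounds are sharp, and without calmness they hold in Fritz John form. Under calmness we also obtain an exact formula for the Fréchet normal cone to the graph of the solution mapping, and an analogous bound for products of closed sets whose contingent cone is the product of those of the factors.

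*Keywords:* mathematical programs with equilibrium constraints, S-stationary points, M-stationary points, Fréchet normal cone, semidefinite complementarity

*Classification:* 90C33, 90C46, 49J53

## 1. INTRODUCTION

The first-order theory of *mathematical programs with equilibrium constraints* (MPECs) offers two main necessary conditions. M(ordukhovich)-stationarity holds under mild assumptions, but does not exclude descent directions. S(trong)-stationarity excludes them, but need not hold at a solution. Henrion, Outrata and Surowiec [12] took up the question of how this gap can be bridged for equilibria governed by strongly regular variational inequalities (VIs). They proved S-stationarity for polyhedral feasible sets under a range condition on the controls, and for smooth inequalities when an M-multiplier happens to satisfy a strict sign condition. Gfrerer and Outrata [7, Theorem 4] later gave a general criterion, namely surjectivity modulo the lineality space of the contingent cone. Nonpolyhedral cones were treated in [5, 20]. For problems violating such criteria there are several refinements of M-stationarity ([3, 8, 10, 21]). To our knowledge, none of them limits the *number* of S-stationarity conditions that can fail.

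This paper shows that strong stationarity is lost only gradually, and determines the worst case. We call the number $k$ of dimensions missing in the surjectivity criterion the *corank*. Our main result, Theorem 4.4, concerns VIs over cone reducible convex sets. Under calmness, it provides an M-multiplier which is strong up to a defect of dimension $k$. Without calmness, it holds in Fritz John form. For polyhedra, for inequalities with independent gradients and for standard complementarity constraints, at most $k$ signs are wrong. For the semidefinite cone, at most $(\sqrt{8k+1}-1)/2$ eigenvalues have the wrong sign. These bounds do not depend on the size of the problem and cannot be improved. Before proving them, we use the corank to compute, under calmness, the Fréchet normal cone that was approximated from inside in [12] (Theorem 3.1). We also derive a calculus rule for products of closed sets (Theorem 3.2).

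Several earlier ideas enter the proofs. The counting arguments are relatives of the Shapley–Folkman lemma [19] and of the rank bound of Barvinok and Pataki [2, 14]. For affine complementarity constraints, the colorful Helly theorem of [13] can be used to find a multiplier that is strong at all but $k$ pairs, though it gives no information on the remaining pairs. Harder [10] used the Poincaré–Miranda theorem to show, for standard complementarity constraints under the Guignard condition, that one of the two S-signs at each biactive pair can be imposed on an M-multiplier. Our multiplier cones refine his sign pattern and extend it to general cones. The use of Brouwer's theorem for multiplier rules is classical (cf. [9]).

We write $K^-$ for the negative polar of a cone $K$, $K^\perp$ for its orthogonal complement, and $\operatorname{lin}K:=K\cap(-K)$. Further, $\Pi_C$ is the projection onto $C$ and $d(\cdot,C)$ is the distance to $C$. The contingent, Fréchet normal and limiting normal cones ([17]) are denoted by $T$, $\widehat N=T^-$ and $N$.

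## 2. PROBLEM FORMULATION AND PRELIMINARIES

We deal with the MPEC

$$\min_{x,z}\{f(x,z)\mid z\in S(x)\},\tag{1}$$

where $S(x)$ is the solution set of the generalized equation

$$0\in F(x,z)+N_C(z).\tag{2}$$

The functions $f:\mathbb R^s\times\mathbb R^t\to\mathbb R$ and $F:\mathbb R^s\times\mathbb R^t\to\mathbb R^t$ are continuously differentiable, and $C\subseteq\mathbb R^t$ is closed and convex. We fix $(\bar x,\bar z)\in\operatorname{gph}S$, evaluate all derivatives at this point, and put

$$\bar z^*:=-F(\bar x,\bar z),\qquad K:=T_C(\bar z)\cap\{\bar z^*\}^\perp .$$

A *multiplier* is a pair $(u^*,b)$ with

$$\nabla_x^TF\,b=\nabla_x^Tf,\qquad u^*=\nabla_z^TF\,b-\nabla_z^Tf.\tag{3}$$

It is an *S-multiplier* if it belongs to $\widehat N_{\operatorname{gph}N_C}(\bar z,\bar z^*)$, and an *M-multiplier* if it belongs to $N_{\operatorname{gph}N_C}(\bar z,\bar z^*)$. The point $(\bar x,\bar z)$ is *S-* or *M-stationary* if a multiplier of the respective kind exists.

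Let $G$ be continuously differentiable and $D$ be closed. The system $G(y)\in D$ is called *calm* at a solution $\bar y$ if there is $\kappa>0$ such that

$$d(y,G^{-1}(D))\le\kappa\,d(G(y),D)\quad\text{for all $y$ near $\bar y$}.\tag{4}$$

We say that (2) is calm if (4) holds at $(\bar x,\bar z)$ for $G(x,z):=(z,-F(x,z))$ and $D:=\operatorname{gph}N_C$. This is the usual assumption for M-stationarity ([11], [12, Theorem 2.1]). It holds under strong regularity [15], and also if $F$ is affine and $C$ is polyhedral [16].

**Lemma 2.1.** Let (4) hold and $y^*\in\widehat N_{G^{-1}(D)}(\bar y)$. Then there is $c\geq0$ with

$$\langle y^*,h\rangle\le c\,\|\nabla G(\bar y)h-\zeta\|\quad\text{for all $h$ and all }\zeta\in T_D(G(\bar y)).$$

*Proof.* Choose $\tau_i\searrow0$ and $\zeta_i\to\zeta$ with $G(\bar y)+\tau_i\zeta_i\in D$. By (4), there are $h_i$ with $\bar y+\tau_ih_i\in G^{-1}(D)$ and $\|h_i-h\|\le\kappa\|\nabla G(\bar y)h-\zeta\|+o(1)$. A cluster point $h'$ of $(h_i)$ lies in $T_{G^{-1}(D)}(\bar y)$. Hence $\langle y^*,h\rangle\le\langle y^*,h-h'\rangle$, and we may take $c=\kappa\|y^*\|$. $\square$

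Except in Section 3.2, we work under the following assumption on $C$.

**(A)** There is a symmetric positive semidefinite matrix $H$ such that, for all $h$, the directional derivative of the projection exists and is given by

$$\Pi_C'(\bar z+\bar z^*;h)=\operatorname{argmin}\{\|v-h\|^2+\langle v,Hv\rangle\mid v\in K\}.$$

By [4, 18], (A) holds whenever $C$ is *cone reducible* at $\bar z$. This means that $C$ coincides near $\bar z$ with $A^{-1}(\Theta)$, where $\Theta$ is a pointed closed convex cone, $A$ is twice continuously differentiable, $A(\bar z)=0$ and $\nabla A(\bar z)$ is surjective. Examples are polyhedra, smooth convex inequalities with independent active gradients, second-order cones, semidefinite cones, and products of such sets.

The minimizer in (A) is characterized by $h\in v+Hv+N_K(v)$. Since $\xi\mapsto(\Pi_C(\xi),\xi-\Pi_C(\xi))$ is a bi-Lipschitz parametrization of $\operatorname{gph}N_C$, it follows that

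$$T_{\operatorname{gph}N_C}(\bar z,\bar z^*)=\{(v,Hv+\eta)\mid(v,\eta)\in\operatorname{gph}N_K\}.\tag{5}$$

Recall that $\operatorname{gph}N_K=\{(v,\eta)\in K\times K^-\mid\langle v,\eta\rangle=0\}$. With $B:=\nabla_xF$ and $M:=\nabla_zF+H$, we define the *corank* $k$ by

$$V:=\operatorname{Im}B+M(\operatorname{lin}K)+K^\perp,\qquad k:=t-\dim V.\tag{6}$$

Clearly $k\le t-\operatorname{rank}\nabla_xF$. The case $k=0$ is the surjectivity criterion of [7]. It includes the setting of [12, Theorem 3.3], where $MK\subseteq\operatorname{Im}B$ is assumed and strong regularity gives $M(\operatorname{span}K)+K^\perp=\mathbb R^t$.

## 3. CALCULATING AND ESTIMATING $\widehat N_{\operatorname{gph}S}$

### 3.1. Cone reducible feasible sets

We first give an exact formula which needs neither polyhedrality nor a condition on the controls. Let $\mathcal F_k$ consist of $K^-$ and of all nonempty faces $\Phi$ of $K^-$ with $\dim\Phi\le k+\dim K^\perp$.

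**Theorem 3.1 (an exact formula).** Let (A) hold and let (2) be calm. Then

$$\widehat N_{\operatorname{gph}S}(\bar x,\bar z)=\bigcap_{\Phi\in\mathcal F_k}\left\{\begin{bmatrix}-B^Tb\\ u-M^Tb\end{bmatrix}\,\middle|\;u\in(K\cap\Phi^\perp)^-,\ b\in\Phi^-\right\}.\tag{7}$$

*Proof.* Let $(x^*,y^*)$ be a Fréchet normal. By Lemma 2.1 and (5),

$$\langle x^*,h\rangle+\langle y^*,v\rangle\le c\,\|Bh+Mv+\eta\|$$

for all $h$ and all $(v,\eta)\in\operatorname{gph}N_K$. In particular, this holds on the convex cone $\mathbb R^s\times(K\cap\Phi^\perp)\times\Phi$. The minimax theorem yields $b$ with $\|b\|\le c$ such that

$$\langle x^*,h\rangle+\langle y^*,v\rangle+\langle b,Bh+Mv+\eta\rangle\le0$$

on that cone. Thus $x^*=-B^Tb$, $u:=y^*+M^Tb\in(K\cap\Phi^\perp)^-$ and $b\in\Phi^-$.

Conversely, let $(x^*,y^*)$ belong to the right-hand side of (7). Call $(h,v,\eta)$ *admissible for* $\Phi$ if $Bh+Mv+\eta=0$, $v\in K\cap\Phi^\perp$ and $\eta\in\Phi$. If $\Phi\in\mathcal F_k$, such a triple satisfies

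$$\langle x^*,h\rangle+\langle y^*,v\rangle=\langle u,v\rangle+\langle b,\eta\rangle\le0,$$

where $(u,b)$ is the pair associated with $\Phi$ in (7). Now let $(h,v)\in T_{\operatorname{gph}S}(\bar x,\bar z)$ and $\eta:=-Bh-Mv$. By (5), the triple $(h,v,\eta)$ is admissible for the face $\Phi_0:=K^-\cap\{v\}^\perp$. It suffices to write it as a sum of triples admissible for members of $\mathcal F_k$.

Put $L:=\operatorname{lin}K\times K^\perp$, and let $P(v',\eta')$ be the projection of $Mv'+\eta'$ onto $V^\perp$. The linear map $P$ has rank at most $k$ and vanishes on $L$. The closed convex cone

$$R:=\big((K\cap\Phi_0^\perp)\times\Phi_0\big)\cap L^\perp$$

is pointed, and the projection of $(v,\eta)$ onto $L^\perp$ lies in $R\cap\ker P$. This projection is therefore a finite sum of vectors $(v_i,\eta_i)$ generating extreme rays of $R\cap\ker P$.

The smallest face of $R$ containing $(v_i,\eta_i)$ has this point in its relative interior. By extremality, its dimension is at most $k+1$. This face is a product of faces of the two factors of $R$. Hence either $v_i=0$, or $\eta_i$ lies in a face $\Phi_i$ of $\Phi_0$ with $\dim\Phi_i\le k+\dim K^\perp$. In the first case put $\Phi_i:=K^-$. In both cases $\Phi_i\in\mathcal F_k$.

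Since $Mv_i+\eta_i\in V$, we can add an element of $L$ to $(v_i,\eta_i)$ and choose $h_i$ so as to obtain a triple admissible for $\Phi_i$. The difference between $(h,v,\eta)$ and the sum of these triples solves the linear equation and lies in $\mathbb R^s\times L$. It is thus admissible for $K^-$. $\square$

For $k=0$, only $\Phi=K^-$ and $\Phi=K^\perp$ occur. The two corresponding vectors $b$ differ by an element of $V^\perp=\{0\}$, so (7) reduces to the inner approximation in [12, Theorem 3.1]. If $K$ is described by $p$ linear inequalities and some linear equations, then (7) involves at most $1+\sum_{j\le k}\binom pj$ linear systems.

### 3.2. Products of closed sets

The next rule requires no convexity or reducibility. It interpolates between the change of coordinates formula for Fréchet normals and the calmness-based estimate by limiting normals in [11].

**Theorem 3.2 (limiting normals are needed in few factors).** Let $D=D_1\times\dots\times D_m$ with closed sets $D_i$, and let the system $G(y)\in D$ be calm at $\bar y$. Put $T_i:=T_{D_i}(G_i(\bar y))$ and $T:=T_D(G(\bar y))$, and assume that $T=T_1\times\dots\times T_m$. Let $L$ be a subspace with $T+L\subseteq T$, and let $k'$ be the codimension of $\operatorname{Im}\nabla G(\bar y)+L$. Then every $y^*\in\widehat N_{G^{-1}(D)}(\bar y)$ can be written as $y^*=\nabla^TG(\bar y)\lambda$, where

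1. $\lambda_i\in N_{D_i}(G_i(\bar y))$ for all $i$;
2. $\lambda_i\in\widehat N_{D_i}(G_i(\bar y))$ for all but at most $k'$ indices $i$.

*Proof.* Write $G':=\nabla G(\bar y)$, and let $P$ be the projection onto $(\operatorname{Im}G'+L)^\perp$. By Lemma 2.1, $y^*$ is orthogonal to every $h$ with $G'h\in L$. Hence $y^*=G'^T\lambda^0$ for some $\lambda^0\in L^\perp$. Given $\zeta\in T$, write $\zeta-P\zeta=G'h+l$ with $l\in L$. Lemma 2.1, applied to $h$ and $\zeta-l$, gives $\langle\lambda^0,\zeta-P\zeta\rangle\le c\|P\zeta\|$. Thus $\langle\lambda^0,\zeta\rangle\le c'\|P\zeta\|$ on $T$, where $c':=c+\|\lambda^0\|$.

For $\varepsilon>0$, the function

$$\vartheta(\zeta):=-\langle\lambda^0,\zeta\rangle+c'\sqrt{1+\|P\zeta\|^2}+\varepsilon\sum_i\|\zeta_i\|$$

is therefore coercive on $T$. Choose a minimizer $\zeta$ for which $J:=\{i\mid\zeta_i\ne0\}$ has the fewest elements.

Suppose that $|J|>k'$. Then there is $\gamma\ne0$, supported in $J$, with $P(\gamma_1\zeta_1,\dots,\gamma_m\zeta_m)=0$. Consider the interval of those $\sigma$ for which all $1+\sigma\gamma_i\ge0$. On it, the points $((1+\sigma\gamma_i)\zeta_i)_i$ lie in $T$, and $\vartheta$ is affine in $\sigma$. As $0$ is an interior minimizer, this affine function is constant. A finite endpoint of the interval gives a minimizer with fewer nonzero components, a contradiction. So $|J|\le k'$.

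The vector $\lambda^\varepsilon:=\lambda^0-c'P\zeta/\sqrt{1+\|P\zeta\|^2}$ satisfies $G'^T\lambda^\varepsilon=y^*$ and $\|\lambda^\varepsilon-\lambda^0\|\le c'$. Minimality with respect to the $i$-th component gives

$$\langle\lambda_i^\varepsilon,h\rangle\le\varepsilon\|h\|\ \ \forall h\in T_i\quad(i\notin J),\qquad\quad\lambda^\varepsilon_i-\varepsilon\frac{\zeta_i}{\|\zeta_i\|}\in\widehat N_{T_i}(\zeta_i)\quad(i\in J).$$

By [17, Proposition 6.27], $\widehat N_{T_i}(\zeta_i)\subseteq N_{T_i}(0)\subseteq N_{D_i}(G_i(\bar y))$. It remains to let $\varepsilon\searrow0$ along a sequence for which $J$ is constant and $\lambda^\varepsilon$ converges. $\square$

**Corollary 3.3.** Let $C=C_1\times\dots\times C_m$, where each $\Pi_{C_i}$ is directionally differentiable at $\bar z_i+\bar z_i^*$. Let $(\bar x,\bar z)$ be a local solution to (1), and let (2) be calm. Then there is an M-multiplier $(u^*,b)$ with $(u_i^*,b_i)\in\widehat N_{\operatorname{gph}N_{C_i}}(\bar z_i,\bar z_i^*)$ for all but at most $t-\operatorname{rank}\nabla_xF$ indices $i$.

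*Proof.* Put $D_i:=\operatorname{gph}N_{C_i}$. By directional differentiability, every contingent direction to $D_i$ is the initial velocity of a curve in $D_i$. Hence $T=\prod_iT_i$. Apply Theorem 3.2 to $y^*=-\nabla^Tf$ with $L=\{0\}$. $\square$

The differentiability assumption holds, for instance, for all semialgebraic convex sets $C_i$.

## 4. M-STATIONARITY CONDITIONS THAT ARE STRONG UP TO THE CORANK

### 4.1. The general multiplier rule

We return to assumption (A) and allow calmness to fail. For $b\in K$ let $\delta(b):=\dim N_K(b)-\dim K^\perp$, and define

$$\mathcal M:=\operatorname{cl}\{(u,b)\mid b\in K,\ u\in K^--N_K(b)\},\qquad\mathcal M_j:=\operatorname{cl}\{(u,b)\in\mathcal M\mid\delta(b)\le j\}.\tag{8}$$

The cones $\mathcal M_0\subseteq\mathcal M_1\subseteq\dots\subseteq\mathcal M_t=\mathcal M$ start at S-stationarity and stay within M-stationarity.

**Lemma 4.1.** One has $\mathcal M_0=K^-\times K$. Under (A),

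$$(u,b)\in\mathcal M_0\iff(u-Hb,b)\in\widehat N_{\operatorname{gph}N_C}(\bar z,\bar z^*),$$

$$(u,b)\in\mathcal M\ \Longrightarrow\ (u-Hb,b)\in N_{\operatorname{gph}N_C}(\bar z,\bar z^*).$$

*Proof.* The equality $\delta(b)=0$ means that $b$ lies in the relative interior of $K$, where $N_K\equiv K^\perp$. Hence $\mathcal M_0=K^-\times K$. This is the polar of $\operatorname{gph}N_K$, so the equivalence follows from (5).

Next let $b\in K$, $n\in N_K(b)$, $u\in K^--n$ and $\sigma>0$. For all $(v,\eta)\in\operatorname{gph}N_K$,

$$\langle u,v\rangle+\langle b,\eta-\sigma n\rangle\le-\langle n,v\rangle=\sigma^{-1}\langle\eta-\sigma n,v\rangle .$$

The right-hand side is of second order at $(0,\sigma n)$, so $(u,b)\in\widehat N_{\operatorname{gph}N_K}(0,\sigma n)$. Letting $\sigma\searrow0$ and taking closures, we obtain $\mathcal M\subseteq N_{\operatorname{gph}N_K}(0,0)$. For $(u,b)\in\mathcal M$, the pair $(u-Hb,b)$ is thus a limiting normal at the origin to the cone (5). By [17, Proposition 6.27], it belongs to $N_{\operatorname{gph}N_C}(\bar z,\bar z^*)$. $\square$

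The next lemma turns a violation of the condition $(u,b)\in\mathcal M$ into a complementary pair of directions, in a continuous way.

**Lemma 4.2.** For $\theta>0$ and $u,b\in\mathbb R^t$ put

$$n:=\Pi_{K^-}(b),\qquad v:=\Pi_K(u+\theta n),\qquad\eta:=\theta^{-1}\Pi_{K^-}(u+\theta n).$$

Then $(v,\eta)\in\operatorname{gph}N_K$ depends continuously on $(u,b)$, and

$$\langle u,v\rangle+\langle b,\eta\rangle\ge d((u,b),\mathcal M)^2-2\theta^{-1}\|u\|\,\|b\|.$$

*Proof.* Continuity is clear. By Moreau's decomposition, $u+\theta n=v+\theta\eta$ and $\langle v,\eta\rangle=0$. Since $\langle n,v\rangle\le0$, we get $\langle u,v\rangle\ge\|v\|^2$, and in particular $\|v\|\le\|u\|$. From $\eta=n+\theta^{-1}(u-v)$ and $\langle b,n\rangle=\|n\|^2$ we get

$$\langle b,\eta\rangle\ge\|n\|^2-2\theta^{-1}\|u\|\,\|b\|.$$

Finally, $b-n=\Pi_K(b)$, $n\in N_K(b-n)$ and $u-v=\theta\eta-\theta n$. Hence $(u-v,b-n)\in\mathcal M$, and so $d((u,b),\mathcal M)^2\le\|v\|^2+\|n\|^2$. $\square$

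We also need a general position statement. Its proof rests on the classical covering argument for singular points of convex sets (cf. [1]).

**Lemma 4.3.** Let $Y\subseteq\operatorname{span}K$ be a countable union of Lipschitz images of subsets of $\mathbb R^k$. Then there are arbitrarily small $e\in K$ such that $\delta\le k$ on $(Y+e)\cap K$.

*Proof.* Identify $\operatorname{span}K$ with $\mathbb R^m$. Since $\delta\le m$, we may assume $k<m$. Consider the countably many affine subspaces $E$ obtained by fixing $k+1$ coordinates at rational values. If $\delta(b)>k$, the convex set $b+(N_K(b)\cap\mathbb R^m)$ has dimension at least $k+1$, so it meets some $E$. As $\Pi_K$ maps this convex set to $b$, we have $b\in\Pi_K(E)$.

Every $e$ violating the assertion thus lies in $\bigcup_E(\Pi_K(E)-Y)$. This is a countable union of Lipschitz images of subsets of $\mathbb R^{m-k-1}\times\mathbb R^k$, hence a null set in $\mathbb R^m$. The claim follows because the cone $K$ has interior points in $\mathbb R^m$. $\square$

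**Theorem 4.4 (S-stationarity up to the corank).** Let $(\bar x,\bar z)$ be a local solution to (1), let (A) hold, and let $k$ be given by (6). Then there are $\rho\ge0$ and $b\in\mathbb R^t$, not both zero, such that

$$B^Tb=\rho\nabla_x^Tf,\qquad(M^Tb-\rho\nabla_z^Tf,\ b)\in\mathcal M_k.\tag{9}$$

If (2) is calm, one can take $\rho=1$. In that case $b$ defines an M-multiplier via (3).

*Proof.* We treat both assertions together. In the general case let

$$Q:=\{(\rho,b)\mid\rho\ge0,\ \rho^2+\|b\|^2=1\}.$$

In the calm case, (4) and the local Lipschitz continuity of $f$ provide $c>0$ such that

$$f(x,z)+c\,\|F(x,z)+z^*\|\ge f(\bar x,\bar z)\tag{10}$$

for all $(x,z)$ near $(\bar x,\bar z)$ and all $z^*\in N_C(z)$. We then let $Q:=\{(1,b)\mid\|b\|\le c\}$. For $\pi=(\rho,b)$ write

$$a(\pi):=B^Tb-\rho\nabla_x^Tf,\qquad u(\pi):=M^Tb-\rho\nabla_z^Tf.$$

*Step 1.* We claim that for every $e\in K$ there is $\pi=(\rho,b)\in Q$ with

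$$a(\pi)=0,\qquad(u(\pi),b+e)\in\mathcal M.\tag{11}$$

Fix $\theta>0$. For $\pi\in\operatorname{conv}Q$, let $(v,\eta)=(v(\pi),\eta(\pi))$ be the pair that Lemma 4.2 assigns to $(u(\pi),b+e)$. For $\tau>0$ put

$$x:=\bar x+\tau a(\pi),\qquad\xi:=\bar z+\bar z^*+\tau(v+Hv+\eta),\qquad z:=\Pi_C(\xi),\qquad z^*:=\xi-z,$$

$$\varphi:=f(x,z)-f(\bar x,\bar z),\qquad\psi:=-F(x,z)-z^*.$$

All these quantities are continuous in $\pi$, and $z^*\in N_C(z)$. Since $\Pi_C$ is Lipschitz, its difference quotients converge uniformly on bounded sets of directions. Thus (A) gives

$$z=\bar z+\tau v+o(\tau),\qquad z^*=\bar z^*+\tau(Hv+\eta)+o(\tau),$$

uniformly in $\pi$. Consequently $\psi=-\tau(Ba(\pi)+Mv+\eta)+o(\tau)$, and

$$\rho\varphi+\langle b,\psi\rangle=-\tau\big(\|a(\pi)\|^2+\langle u(\pi),v\rangle+\langle b,\eta\rangle\big)+o(\tau),\tag{12}$$

again uniformly in $\pi$.

For small $\tau$, define $\Gamma_\tau:\operatorname{conv}Q\to Q$ in the general and in the calm case, respectively, by

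$$\Gamma_\tau(\pi):=\frac{(\max\{\varphi+\tau^2,0\},\ \psi)}{\|(\max\{\varphi+\tau^2,0\},\ \psi)\|},\qquad\quad\Gamma_\tau(\pi):=\Big(1,\ \frac{c\,\psi}{\max\{\tau^2,\|\psi\|\}}\Big).$$

The first denominator does not vanish: if $\psi=0$, then $(x,z)$ is feasible, and local optimality gives $\varphi\ge0$. So $\Gamma_\tau$ is continuous, and by Brouwer's theorem it has a fixed point $\pi_\tau=(\rho,b)\in Q$.

In the general case, this fixed point satisfies $\rho\varphi\ge-\tau^2$ and $\langle b,\psi\rangle\ge0$. In the calm case, (10) gives

$$\rho\varphi+\langle b,\psi\rangle\ge\varphi+c\|\psi\|-c\tau^2\ge-c\tau^2.$$

Dividing (12) by $\tau$ and letting $\tau\searrow0$, we see that a cluster point $\pi=(\rho,b)\in Q$ of $(\pi_\tau)$ satisfies

$$\|a(\pi)\|^2+\langle u(\pi),v(\pi)\rangle+\langle b,\eta(\pi)\rangle\le0.$$

Since $\langle e,\eta(\pi)\rangle\le0$, we may replace $b$ by $b+e$ in the last term. Lemma 4.2 then yields

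$$\|a(\pi)\|^2+d\big((u(\pi),b+e),\mathcal M\big)^2\le2\theta^{-1}\|u(\pi)\|\,\|b+e\|.$$

Letting $\theta\to\infty$ and using the compactness of $Q$ once more, we obtain (11).

*Step 2.* We have $\mathcal M\subseteq(\operatorname{lin}K)^\perp\times K$. Hence, whatever $e\in K$ is, every solution of (11) lies in the subspace

$$Z:=\{\pi=(\rho,b)\mid b\in\operatorname{span}K,\ a(\pi)=0,\ u(\pi)\perp\operatorname{lin}K\}.$$

By (6), $Z\cap\{\rho=0\}=\{0\}\times V^\perp$ has dimension $k$. Thus $Z\cap Q$ is contained in a sphere or an affine space of dimension at most $k$. Lemma 4.3 therefore applies to $Y:=\{b\mid\exists\rho:(\rho,b)\in Z\cap Q\}$.

Take a sequence $e_i\to0$ as in that lemma, and let $\pi_i=(\rho_i,b_i)\in Q$ solve (11) for $e=e_i$. Then $b_i\in Y$ and $b_i+e_i\in K$, so $\delta(b_i+e_i)\le k$. This means that $(u(\pi_i),b_i+e_i)\in\mathcal M_k$. Any cluster point of $(\pi_i)$ lies in $Q$ and satisfies (9). The last assertion follows from Lemma 4.1. $\square$

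### 4.2. Polyhedral critical cones

Let $C=\{z\mid A(z)\le0\}$ with convex, twice continuously differentiable components $A_j$. After discarding inactive constraints, we have $A(\bar z)=0$. Suppose that $A$ is affine or that $\nabla A(\bar z)$ is surjective. Choose $\bar\lambda\ge0$ with $\nabla^TA(\bar z)\bar\lambda=\bar z^*$, and let $I_+$ and $I_0$ index its positive and zero components. Then (A) holds with $H=\sum_j\bar\lambda_j\nabla^2A_j(\bar z)$, and

$$K=\{v\mid\nabla A_{I_+}(\bar z)v=0,\ \nabla A_{I_0}(\bar z)v\le0\}.$$

**Corollary 4.5 (at most $k$ wrong signs).** In this setting, let $(\bar x,\bar z)$ be a local solution to (1). Then there are $\rho\ge0$, vectors $v^*,w^*$ with $(\rho,v^*)\ne0$, and a set $J\subseteq I_0$ with $|J|\le k$, such that

$$-\rho\nabla_x^Tf=\nabla_x^TF\,v^*,\qquad-\rho\nabla_z^Tf=(\nabla_z^TF+H)v^*+\nabla^TA(\bar z)w^*,$$

$$\nabla A_{I_+\cup J}(\bar z)v^*=0,\qquad\nabla A_{I_0}(\bar z)v^*\ge0,\qquad w^*_{I_0\setminus J}\ge0.$$

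If (2) is calm, one can take $\rho=1$.

*Proof.* Put $a_j:=\nabla^TA_j(\bar z)$. Let $(u,b)\in\mathcal M$ with $\delta(b)\le k$. By polyhedrality, $N_K(b')\subseteq N_K(b)$ for $b'\in K$ near $b$, and $K^--N_K(b)$ is closed. Hence $u\in K^--n$ for some $n\in N_K(b)$.

Modulo $K^\perp$, the cone $N_K(b)$ has dimension at most $k$, and it is generated by the $a_j$ with $j\in I_0$ and $\langle a_j,b\rangle=0$. By Carathéodory's theorem there is $J\subseteq I_0$ with $|J|\le k$ and

$$b\in K,\qquad\langle a_j,b\rangle=0\ \ (j\in J),\qquad u\in K^-+\operatorname{span}\{a_j\mid j\in J\}.$$

The union over all such $J$ of the sets so described is closed, so it contains $\mathcal M_k$. Now apply Theorem 4.4, put $v^*:=-b$, and use $K^-=\{\nabla^TA(\bar z)w\mid w_{I_0}\ge0\}$. $\square$

For $\rho=1$ and $J=\emptyset$ these are the S-stationarity conditions (28)–(33) of [12]. The strict inequality $\nabla A_{I_0}(\bar z)v^*>0$ assumed in [12, Theorem 4.1] is thus always available in its weak form, and all but $k$ of the desired signs of $w^*$ hold without it.

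As strong regularity is not required, the result also covers the standard problem

$$\min\{f(x)\mid g(x)\le0,\ h(x)=0,\ 0\le p(x)\perp q(x)\ge0\}\tag{13}$$

with continuously differentiable data. Near a feasible point $\bar x$, inactive inequalities can be dropped, and pairs that are not biactive reduce to equations. So we assume that $g,p,q$ vanish at $\bar x$.

**Corollary 4.6 (complementarity constraints).** Let $\bar x$ be a local solution to (13), and let $k$ be the number of rows of $\nabla(g,h,p,q)(\bar x)$ minus its rank. Then there is $(\rho,\lambda,\chi,\mu,\nu)\ne0$ with $\rho,\lambda,\nu\ge0$ and

$$\rho\nabla^Tf+\nabla^Tg\,\lambda+\nabla^Th\,\chi=\nabla^Tp\,\mu+\nabla^Tq\,\nu,$$

such that $\mu_i<0$ for at most $k$ indices $i$, and $\nu_i=0$ for each of them. Under the Guignard condition for MPECs ([6]), one can take $\rho=1$.

*Proof.* Let $z=(z_1,\dots,z_4)$, $\bar z=0$, $C:=\{z\mid z_1\ge0,\ z_3\ge0\}$ and

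$$F(x,z):=(q(x),\ p(x)-z_1,\ -g(x),\ -h(x)).$$

Then $(\bar x,0)$ is a local solution to (1), $K=C$, and $V=\operatorname{Im}B$ has codimension $k$. For $b=(\nu,\mu,\lambda,\chi)$ we have $M^Tb=(-\mu,0,0,0)$. The first assertion is now Corollary 4.5 with $v^*=-b$.

Under the Guignard condition, the origin solves the problem obtained by linearizing all functions in (13). For that problem (2) is calm, because $F$ is affine and $C$ is polyhedral. $\square$

The Fritz John form is informative even when calmness fails. Consider $0\le x\perp y\ge0$ with $x,y\in\mathbb R^4$, together with

$$x_1+x_2-x_3-x_4+\|y\|^2=0.$$

The point $x=0$, $y=(\tau,\tau,\tau,\tau)$ has residual $4\tau^2$ and distance at least $\tau$ from the feasible set, so calmness fails at the origin. Here $k=1$, and $\rho=0$ would force $\mu=\chi(1,1,-1,-1)$ with $\chi\ne0$. This vector has two negative components. Hence $\rho>0$ for every objective that is locally minimized at the origin.

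### 4.3. The semidefinite cone and sharpness

Let $C$ be the positive semidefinite cone in the space $\mathbb S^n$ of symmetric matrices. Choose an orthonormal basis that diagonalizes $\bar z$ and $\bar z^*$. Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues of $\bar z+\bar z^*$. Then (A) holds with $Hv=-\bar z^*v\bar z^\dagger-\bar z^\dagger v\bar z^*$, where $\bar z^\dagger$ is the pseudoinverse, and

$$K=\{v\mid v_{\beta\beta}\succeq0,\ v_{\beta\gamma}=0,\ v_{\gamma\gamma}=0\}.$$

With $u:=M^Tb-\rho\nabla_z^Tf$, consider the system

$$B^Tb=\rho\nabla_x^Tf,\qquad(u_{\alpha\alpha},u_{\alpha\beta},u_{\alpha\gamma})=0,\qquad(b_{\beta\gamma},b_{\gamma\gamma})=0,\qquad b_{\beta\beta}\succeq0.\tag{14}$$

By Lemma 4.1, S-stationarity means that (14) has a solution with $\rho=1$ and $u_{\beta\beta}\preceq0$.

**Corollary 4.7 (at most $r$ wrong eigenvalues).** In this setting, let $(\bar x,\bar z)$ be a local solution to (1), and let $r$ be the largest integer with $r(r+1)/2\le k$. Then there are a solution $(\rho,b)\ne0$ of (14) with $\rho\ge0$ and a subspace $E\subseteq\ker b_{\beta\beta}$ with $\dim E\le r$, such that $u_{\beta\beta}$ is negative semidefinite on $E^\perp$. In particular, $u_{\beta\beta}$ has at most $r$ positive eigenvalues. If (2) is calm, one can choose $\rho=1$ and $b$ such that (3) defines an M-multiplier.

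*Proof.* Let $\mathcal E$ be the set of pairs $(u,b)$ that satisfy the last three relations in (14) and admit such a subspace $E$. It is closed, because Grassmannians are compact. For $b\in K$,

$$N_K(b)=\{n\mid(n_{\alpha\alpha},n_{\alpha\beta},n_{\alpha\gamma})=0,\ n_{\beta\beta}\preceq0,\ n_{\beta\beta}b_{\beta\beta}=0\}.$$

Hence $\delta(b)=j(j+1)/2$ with $j=\dim\ker b_{\beta\beta}$.

Let $(u,b)\in\mathcal M$ with $\delta(b)\le k$. By (8), it is a limit of pairs $(u',b')$ with $b'\in K$ and $u'\in K^--N_K(b')$. Close to the limit, $\dim\ker b'_{\beta\beta}\le r$, so $(u',b')\in\mathcal E$ with $E=\ker b'_{\beta\beta}$. Thus $\mathcal M_k\subseteq\mathcal E$, and Theorem 4.4 applies. $\square$

The bounds cannot be lowered, even for strongly monotone VIs and even if the M-stationarity requirement is dropped.

**Example 4.8 (sharpness).** Let $1\le r<n$, and let $C$ be the positive semidefinite cone in $\mathbb S^n$. Let the control $x$ range over the subspace $X\subseteq\mathbb S^n$ of matrices whose leading $r\times r$ block vanishes. With $R:=\operatorname{diag}(-I_r,I_{n-r})$ put

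$$F(x,z):=z-x,\qquad f(x,z):=\langle R,2z-x\rangle .$$

Then $S=\Pi_C$ on $X$, and the corank at the origin is $k=r(r+1)/2$. On $\operatorname{gph}S$ we have $f=\langle R,|x|\rangle$, where $|x|=(x^2)^{1/2}$.

We check that the origin is a global solution. Let $Y$ be the upper right block of $x\in X$, and let $\|\cdot\|_*$ be the nuclear norm. Let $e_1,\dots,e_r$ be orthonormal eigenvectors of $YY^T$, extended by zeros to $\mathbb R^n$. Then

$$2\sum_{i=1}^r\langle e_i,|x|e_i\rangle\le2\sum_{i=1}^r\|xe_i\|=2\|Y\|_*=\tfrac12\|x-RxR\|_*\le\|x\|_*=\operatorname{tr}|x|.$$

This says precisely that $\langle R,|x|\rangle\ge0$.

The multipliers (3) are $b=R+P$ and $u^*=P-R$ with $P\in X^\perp$. They are block diagonal, with leading blocks $P_1-I_r$ and $P_1+I_r$, where $P_1$ is the leading block of $P$. S-stationarity asks for $b\succeq0$ and $u^*\preceq0$. Every eigenvalue of $P_1$ is smaller than $1$ or larger than $-1$. Hence, for *every* multiplier, $b$ and $u^*$ together have at least $r$ eigenvalues of the wrong sign. So Corollary 4.7 is optimal among problems of corank at most $k$.

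Restricting the example to diagonal matrices gives $C=\mathbb R^n_+$ and $k=r$. Every multiplier then violates an S-stationarity sign in each of the first $k$ coordinates. Thus the counts in Theorem 3.2 and in Corollaries 3.3, 4.5 and 4.6 are optimal as well.
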